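# Certifying Open Eigenchannels from a Filtered Transmission Matrix: A Staircase of Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many channels of a disordered medium must be controlled to establish that it has a transmission eigenvalue above a given level $\tau<1$. We consider a noiseless $M_2\times M_1$ block of an isotropic $N\times N$ transmission matrix, in the limit $M_1,M_2\to\infty$ and $1\ll G\ll N$, where $G$ is the conductance. For spectra with a positive limiting density, and every fixed $\tau$ outside a discrete set, we prove an asymptotically exact formula for the best probability of certification at a prescribed rate of false claims. For the bimodal law and $M_1=M_2=M$, the threshold is $M\asymp G^{1-1/k}$. The integer $k$ starts at 2 and rises by one at each of the levels $\tau=2/3,\ 4/5,\ 0.884,\dots$, which are fixed by Legendre polynomials. Far below threshold, the block is indistinguishable from that of a medium with no eigenvalue above $\tau$. All thresholds lie at $M\ll G$, where the measured eigenvalue density has its uncorrelated form.

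---

A diffusive medium is opaque to most incident waves, yet a few special wavefronts cross it almost without reflection. These open eigenchannels form the upper peak of the bimodal distribution of the eigenvalues $T_i$ of $t^\dagger t$, where $t$ is the transmission matrix [1]. Their number is of the order of the conductance $G=\sum_iT_i$, which is much smaller than the number $N$ of channels.

The peak is hard to observe, because an experiment usually reaches only a block $\tilde t$ of $t$, with $M_1$ inputs and $M_2$ outputs. Goetschy and Stone computed the eigenvalue density of this filtered random matrix [2]. They found that the peak disappears once a small fraction of the channels is lost. For $M_1=M_2\ll G$ they obtained the quarter-circle law of a matrix with independent entries, and interpreted this as a loss of the correlations. Direct observations of the peak have relied on nearly complete channel control [3]. Indirect evidence comes from intensity correlations [4] and from the transmission $2/3$ associated with optimal focusing [5].

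This suggests a question about inference. Can an experimenter who is unable to excite an open eigenchannel still prove, from one measured block, that the sample contains one? The data would have to exclude every medium without such a channel, including media designed to imitate the true one. We find below how large the block must be, and how often the best procedure succeeds.

The closest mathematical results concern matrix sketching. Li, Nguyen and Woodruff [6], and Kong and Valiant [7], estimate spectral moments by products of entries around cycles, and we use their estimators. The worst-case number of linear measurements needed for the $k$th moment of a $d\times d$ matrix has order $d^{2-2/k}$ [8]. Yang [9] proves lower bounds by joining two spectra along a moment-preserving path and bounding the Fisher information, after adding Gaussian noise. We borrow this path strategy. These works determine orders of growth, and their lower bounds use specially constructed spectra. The scale $M_1M_2\asymp G$ of our first threshold also has a counterpart in the Gaussian approximation of blocks of Haar matrices [10]. Here we obtain the exact limiting success probability for a prescribed spectrum, at every order $k$ and every aspect ratio of the block.

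We make three assumptions.

1. The medium is isotropic [1]: $t=\mathcal U\,\mathrm{diag}(\sqrt{T_i})\,\mathcal V$, with $\mathcal U,\mathcal V$ independent Haar unitary matrices. The block is measured without noise, and $N$ is known.
2. The true spectra $T\in[0,1]^N$ form a sequence with $G\to\infty$ and $G/N\to0$. The probability measure $G^{-1}\sum_iT_i\delta_{T_i}$ converges weakly to a measure $\nu$ that has a density, positive on $(0,1)$.
3. The numbers $M_1,M_2\le N$ tend to infinity, at arbitrary rates.

A *certificate* for the level $\tau$ is a measurable function $\chi(\tilde t)\in[0,1]$, the probability of announcing that $\max_iT_i>\tau$. Its rate of false claims must not exceed $\alpha$. That is, $\langle\chi\rangle_{T'}\le\alpha$ for **every** spectrum $T'\in[0,\tau]^N$, where $\langle\cdots\rangle$ is the average over $\mathcal U,\mathcal V$. We denote by $\Pi$ the supremum of $\langle\chi\rangle_T$ over all certificates.

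The answer involves two quantities. With $p_j=\sum_iT_i^j$, the effect of filtering is measured by

$$\eta=\frac{G^2}{M_1M_2}+p_2\left(\frac1{M_1}+\frac1{M_2}\right).\tag{1}$$

The spectrum enters through orthogonal polynomials. For $k=2n+e$, with $e\in\{0,1\}$, let $\pi_k$ be the monic orthogonal polynomial of degree $n$ for the measure $x^e\,d\nu(x)$, and put $h_k=\int\pi_k^2\,x^e\,d\nu$. Let $\tau_k$ be the largest zero of $\pi_k$, with $\tau_1=0$. These numbers increase strictly to 1 [11]. For $\tau_{k-1}<\tau<\tau_k$ we define

$$\Delta=-h_{k-2}\,\frac{\pi_k(\tau)}{\pi_{k-2}(\tau)}>0.\tag{2}$$

**Theorem.** *Under assumptions 1–3, fix $0<\alpha<1$, $k\ge2$ and $\tau_{k-1}<\tau<\tau_k$. Then*

$$\Pi=\Phi\!\left(\Phi^{-1}(\alpha)+\frac{\Delta\,G}{\sqrt{k\,\eta^{k}}}\right)+o(1),\tag{3}$$

*where $\Phi$ is the standard normal distribution function. If $G^2/\eta^k\to0$, there are spectra $T'\in[0,\tau]^N$, of the same conductance, such that the laws of $\tilde t$ under $T$ and $T'$ are at total variation distance $o(1)$.*

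The proof is given in the Supplementary Material, and its mechanism is as follows. A spectrum confined to $[0,\tau]$ can reproduce $p_1,\dots,p_{k-1}$. Its $k$th moment must then fall short, and the smallest possible deficit is asymptotically $\Delta G$. Products of entries of $\tilde t$ around cycles of length $2k$ measure $p_k$ with variance $k\eta^k$, which gives Eq. (3) as a lower bound. The main work is to show that no other function of the block does better. To this end we embed the ensemble in an exponential family, and construct the derivative of its law with respect to the spectrum from exactly unbiased regression estimators.

We first apply the theorem to the bimodal law, for which $d\nu=dT/(2\sqrt{1-T})$. The variable $s=\sqrt{1-T}$ is then uniform on $[0,1]$. Hence $\pi_k(T)$ is proportional to the Legendre polynomial $\mathsf P_k(s)$ for even $k$, and to its derivative $\mathsf P_k'(s)$ for odd $k$. The smallest positive zero in $s$ determines $\tau_k$, and Eq. (3) gives the following thresholds.

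| $k$ | Level to be certified | Threshold for $M_1=M_2$ | Threshold for $M_1$ if $M_2=N$ |
|---|---|---|---|
| 2 | $0<\tau<2/3$ | $G^{1/2}$ | any $M_1\to\infty$ suffices |
| 3 | $2/3<\tau<4/5$ | $G^{2/3}$ | $G^{1/3}$ |
| 4 | $4/5<\tau<0.8844\ldots$ | $G^{3/4}$ | $G^{1/2}$ |
| 5 | $0.8844\ldots<\tau<0.9186\ldots$ | $G^{4/5}$ | $G^{3/5}$ |
| $k$ | $\tau_{k-1}<\tau<\tau_k$ | $G^{1-1/k}$ | $G^{1-2/k}$ |

The first step ends at the focusing value $p_2/p_1=2/3$ of Ref. [5]. On the first three steps,

$$\Delta=\frac23-\tau,\qquad \Delta=\frac8{15}-\frac{2\tau}3,\qquad \Delta=\frac4{45}\,\frac{8\tau/7-\tau^2-8/35}{\tau-2/3}.\tag{4}$$

For example, take $M_1=M_2=M$, $\alpha=0.05$ and $\Pi=0.95$. The levels $\tau=0.5$, $0.75$ and $0.85$ then require, asymptotically, $M\simeq5.3\,G^{1/2}$, $5.5\,G^{2/3}$ and $5.1\,G^{3/4}$.

For large $k$ we have $1-\tau_k\sim(\pi/2k)^2$, so the exponent behaves as $1-(2/\pi)\sqrt{1-\tau}$ when $\tau\to1$. In particular, $\Pi\to1$ for every fixed $\tau<1$ if and only if $\liminf(\ln M/\ln G)\ge1$. The choice $M=G/\ln G$ is enough, although $M/G\to0$. The loss of correlations at $M\ll G$ is therefore a property of the limiting density, and the block itself retains more information.

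The theorem also applies to coherently enhanced absorption [12]. Suppose that the eigenvectors of $r^\dagger r$ are Haar distributed, where $r$ is the reflection matrix. Suppose also that the total reflected power is measured for every superposition of $M_1$ inputs, so that the data are $\tilde r^\dagger\tilde r$. This is equivalent to the case $M_2=N$, with $T_i$ replaced by the absorbed fractions $1-R_i$.

For a long absorbing waveguide, the reflection eigenvalue density is [2,13]

$$p(R)=\frac{2\sqrt a}{\pi}\,\frac{\sqrt{(1-R)/R-a}}{(1-R)^2},$$

where $a$ is the ratio of the mean free path to the ballistic absorption length. As $a\to0$, the weighted measure tends to $d\nu=dx/(\pi\sqrt{x(1-x)})$, whose polynomials are those of Chebyshev. Writing $\tau=\cos^2\phi$, we obtain

$$\tau_k=\cos^2\frac{\pi}{2k},\qquad \Delta=-2^{3-2k}\,\frac{\cos k\phi}{\cos (k-2)\phi}.\tag{5}$$

Here $G$ is the total absorption $\sum_i(1-R_i)$. Certifying an absorption level between $50\%$ and $75\%$ takes of order $G^{1/3}$ inputs, and a level between $75\%$ and $85\%$ takes of order $G^{1/2}$.

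In summary, within the isotropic model with $1\ll G\ll N$, eigenchannels of any fixed transmission below unity can be certified with far fewer than $G$ controlled channels. The exponent of the required number is a step function of the level, and Eq. (3) describes the whole transition on each step. We have not treated the endpoints $\tau=\tau_k$, a fixed nonzero ratio $G/N$, or detector noise. Isotropy and the limiting spectral laws are assumptions, which we have not derived from the wave equation.

---

# Supplementary Material

Constants may depend on $\nu,k,\tau$ and on the parameter $\epsilon$ introduced below. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $o_2(\cdot)$ for an error measured in this norm.

## I. Spectra that imitate the first moments

Let $k=2n+e$. We use two classical facts [11].

- *Markov–Lukács theorem.* A polynomial of degree at most $k-1$ that is nonnegative on $[0,\tau]$ equals $x^{1-e}a(x)^2+x^e(\tau-x)b(x)^2$, with both terms of degree at most $k-1$.
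- *Riesz criterion.* A linear functional on the polynomials of degree at most $d$ is represented by a positive measure on $[0,\tau]$ if and only if it is nonnegative on those that are nonnegative there.

Consider the quadratic form $b\mapsto\int x^e(\tau-x)b^2\,d\nu$, for $\deg b\le n-1$. In the basis of orthonormal polynomials its matrix is $\tau-J$, where the Jacobi matrix $J$ has characteristic polynomial $\pi_k$. Its leading block of size $n-1$ is positive definite, because $\tau$ exceeds all zeros of $\pi_{k-2}$. The Schur complement formula gives

$$\min_{q\ \text{monic},\ \deg q=n-1}\ \int x^e(\tau-x)q^2\,d\nu=-\Delta.\tag{S1}$$

From now on $q$ is the minimizer. The corresponding form with $k-1$ in place of $k$ is positive definite, since $\tau>\tau_{k-1}$. By the Markov–Lukács theorem,

$$\int g\,d\nu>0\quad\text{if } g\not\equiv0,\ \ \deg g\le k-2,\ \ g\ge0\text{ on }[0,\tau].\tag{S2}$$

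Now let $g\ge0$ on $[0,\tau]$ have degree at most $k-1$, and let $g_*$ be its coefficient of $x^{k-1}$. We claim that $\int g\,d\nu\ge\Delta g_*$. For $g=x^e(\tau-x)b^2$ this follows from (S1), or from (S2) if $g_*=0$. For $g=x^{1-e}a^2$ it follows by applying (S2) to $g+g_*x^e(\tau-x)q^2$. The general case is a sum of these two.

The Riesz criterion therefore gives a measure $\nu^*$ on $[0,\tau]$ whose moments of orders $0,\dots,k-2$ equal those of $\nu$, and whose next moment is smaller by $\Delta$.

Property (S2) persists if we subtract from $\nu$ a small multiple of its restriction $\nu|_{[0,\tau]}$. Hence some measure $\nu''$ on $[0,\tau]$ has the moments of $\nu$ through order $k-2$ and dominates a positive multiple of $\nu|_{[0,\tau]}$. For $0<\epsilon<1$, put $\nu'=(1-\epsilon)\nu^*+\epsilon\nu''$. This measure has the same moments through order $k-2$, and for some integer $L$,

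$$\Big|\int x^{k-1}\,d(\nu-\nu')\Big|\le\Delta+\epsilon,\qquad \nu'\ge L^{-1}\nu|_{[0,\tau]}.\tag{S3}$$

We next deform the actual spectrum toward $\nu'$, keeping some eigenchannels frozen for use in Sec. IV. Let $F_0$ index the $\lceil\sqrt{NG}\rceil$ smallest eigenvalues, which are all $o(1)$. Let $F_1$ index $\lceil G/\ln G\rceil$ eigenvalues in $[\tau/2,\tau]$. With $F=F_0\cup F_1$, we have $|F|=o(N)$ and $\sum_{i\in F}T_i=o(G)$.

**Lemma 1.** *For large $G$ there is a Lipschitz path $T(\theta)\in[0,1]^N$, $0\le\theta\le1$, from $T$ to a point of $[0,\tau]^N$. It keeps $p_1,\dots,p_{k-1}$ and the eigenvalues in $F$ fixed, and satisfies*

$$\max_i|\dot T_i|=O(1),\qquad\sum_i|\dot T_i|=O(G),\qquad\int_0^1|\dot p_k|\,d\theta\le(\Delta+2\epsilon)G.$$

*Proof.* Choose $k-1$ disjoint closed intervals of positive length in $(0,\tau/2)$. In each, set aside every $L$th eigenvalue as a reservoir. The weighted measure of the reservoirs converges to a measure $\nu_{\rm res}$, and $\nu_{\rm res}\le\nu'$ by (S3).

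Call an index mobile if it is neither frozen nor in a reservoir. The number of mobile indices, divided by $G$, tends to infinity. We can therefore assign them destinations $T_i'\in[0,\tau]$ with $G^{-1}\sum T_i'\delta_{T_i'}\to\nu'-\nu_{\rm res}$.

Fix $0<\delta<1/2$. Move each mobile eigenvalue linearly to its destination during a time $\delta$, with starting times independent and uniform on $[0,1-\delta]$. Put

$$d_j(\theta)=G^{-1}\sum_{\rm mobile}\big[T_i(\theta)^j-T_i^j\big],\qquad 1\le j\le k.$$

Then $d_j(1)\to0$ for $j<k$, and $|d_k(1)|\le\Delta+\epsilon+o(1)$.

The mean of $\dot d_j(\theta)$ is $d_j(1)/(1-\delta)$ for $\delta\le\theta\le1-\delta$. At other times its modulus is at most 5, because $\sum(T_i+T_i')\le(2+o(1))G$. The variance of $\dot d_j(\theta)$ is $O(1/\delta^2G)$. Some choice of starting times therefore gives

$$\sum_{j\le k}\Big[\int_0^1|\dot d_j|\,d\theta-|d_j(1)|\Big]\le10k\delta+o(1),$$

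and each bracket is nonnegative.

It remains to cancel $d_1,\dots,d_{k-1}$. Shift the $l$th reservoir rigidly by $y_l$. The map from $y$ to the resulting change of $(p_1,\dots,p_{k-1})/G$ is polynomial, with convergent coefficients. Its limiting Jacobian at $y=0$ is a positive multiple of an average of Vandermonde determinants of one sign, so it is nonzero. The map thus has a Lipschitz inverse near zero, with radius and constant independent of $G$ and $\delta$.

For small $\delta$ we can cancel $d_j(\theta)$, $j<k$, exactly at all times, while the reservoirs stay in $(0,\tau)$. This adds $O(\delta)+o(1)$ to the total variation of $p_k/G$. Taking $\delta$ small proves the last bound of the lemma. The first two follow from $|\dot T_i|\le(T_i+T_i')/\delta$ for mobile indices, and from $|\dot y|=O(1)$. ∎

## II. Gaussian representation and cycle statistics

In Secs. II–IV we assume that

$$G^2/\eta^k\to\lambda\in(0,\infty).\tag{S4}$$

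This restriction is removed in Sec. V. Replacing $t$ by $t^\dagger$ if necessary, we take $M_1\le M_2$, and we define $D=p_2+p_1^2/M_2$. From Eq. (1), $\eta\le(G/M_1)^2+2G/M_1$ and $p_2/M_2\le\sqrt\eta$. Since $p_2\asymp G$, it follows that

$$M_1=O(G^{1-1/k}),\qquad D\sim M_1\eta,\qquad G=O(D),\qquad \eta\asymp\frac G{M_1}\Big(1+\frac G{M_2}\Big).\tag{S5}$$

Let $U$ and $V$ be $M_2\times N$ and $M_1\times N$ matrices of independent standard complex Gaussians, with columns $u_i$ and $v_i$. With $\Sigma=\mathrm{diag}(\sqrt{T_i})$, put

$$A=UU^\dagger,\qquad B=VV^\dagger,\qquad X=U\Sigma V^\dagger .$$

The matrices $A^{-1/2}U$ and $B^{-1/2}V$ are distributed as rows of Haar unitaries, independently of $A$ and $B$. We may thus write $\tilde t=A^{-1/2}XB^{-1/2}$. Conversely, an observer of $\tilde t$ can draw $A$ and $B$ independently and form $X$. Observing $\tilde t$ is therefore equivalent to observing $(A,B,X)$.

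Following [6,7], let $\hat p_j$ be the average of $\prod_{l=1}^j\bar X_{a_lb_l}X_{a_lb_{l+1}}$ over distinct $a_1,\dots,a_j$ and distinct $b_1,\dots,b_j$, with $b_{j+1}=b_1$. It is real, since reversing a cycle conjugates the product. We also define

$$\mathcal W={:}\,\mathrm{Tr}\big(V\Sigma^2V^\dagger+X^\dagger X/M_2\big)^k\,{:}\,,\qquad \xi=\frac{\mathcal W}{\sqrt{k(M_1D)^k}},$$

where the colons denote Wick ordering in the entries of $U$ and $V$. Averages of products of Wick-ordered monomials are sums over the pairings that have no pair inside one monomial [14]. In particular, a Wick polynomial of degree $d$ with coefficient array $c$ satisfies

$$\Big\|\sum c\;{:}\,g_1\cdots g_d\,{:}\Big\|_2^2\le d!\sum|c|^2,\tag{S6}$$

where the $g$'s run over the entries and their conjugates.

In the next lemma the data come from an arbitrary sequence of spectra $T'\in[0,1]^N$. Primed quantities refer to $T'$, while $G$ and $\eta$ still refer to the true spectrum.

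**Lemma 2.**

(a) *We have $\langle\hat p_j\rangle=p_j'$ and $\mathrm{Var}\,\hat p_1=\eta'$.*

(b) *If $p_1'\le2G$, then $\mathrm{Var}\,\hat p_j=O(\eta^j)$ for $j\le k$, and $\hat p_k-p_k'=M_1^{-k}\mathcal W'+o_2(\eta^{k/2})$.*

(c) *If $p_1'\to\infty$ and $D'\to\infty$, all moments of $\xi'$ converge to those of a standard normal variable.*

*Proof.* In terms of the rows $U_a$ and $V_b$, a cycle product equals

$$\mathrm{Tr}\prod_{l=1}^j(V_{b_l}^\dagger V_{b_l})\,\Sigma'\,(U_{a_l}^\dagger U_{a_l})\,\Sigma'.$$

The $2j$ matrices in parentheses are independent. Each is the identity plus a centered matrix whose entries are orthonormal in $L^2$. Expanding gives (a).

Consider a term of this expansion with $r_1$ centered input factors and $r_2$ centered output factors, averaged over the labels. It is a Wick polynomial. Each arc between consecutive centered factors contributes some $p_m'\le2G$ to the sum of its squared coefficients. By (S5) and (S6), its squared norm is

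$$O\big[(G/M_1)^{r_1}(G/M_2)^{r_2}\big]=O\big[\eta^j(M_1/G)^{j-r_1}\big].$$

This proves the variance bound and shows that only $r_1=j$ matters. For $j=k$, these leading terms add up to $M_1^{-k}\mathcal W'$, except that their labels are averaged over distinct values only. The excluded fraction of labels is $O(1/M_1)$, so (S6) gives (b).

For (c), expand $\mathcal W'/(M_1D')^{k/2}$ into $2^k$ terms. Draw each as a polygon whose edges are Gaussian entries and whose corners are summation indices. There are $k$ input corners, each with weight $M_1^{-1/2}$. Between two consecutive input corners there is either

- one corner, with weight $T_i'/\sqrt{D'}$; or
- three corners, with weights $\sqrt{T_i'/p_1'}$, $M_2^{-1/2}$ and $\sqrt{T_j'/p_1'}$, and an overall factor $p_1'/\sqrt{M_2D'}\le1$.

Every weight vector has Euclidean norm at most 1 and largest entry $o(1)$.

A moment is a finite sum over gluings of the edges of several polygons, in which no edge is glued to its own polygon. Each vertex of a gluing therefore collects at least two corners. Summing over its index gives a factor at most 1, and a factor $o(1)$ if it collects three or more corners.

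If every vertex has exactly two corners, gluing one pair of edges forces the neighboring edges to be glued as well. The polygons are then glued in pairs along their whole boundaries. Since an entry is paired with its conjugate, the gluing reverses orientation, and there are $k$ ways to align the input corners. For each alignment, summing over the two types of segment gives $\big[(p_2'+p_1'^2/M_2)/D'\big]^k=1$. The limiting moments are those of a centered Gaussian of variance $k$. ∎

## III. A certificate that attains the bound

The polynomial

$$f(x)=x^{1+e}(x-\tau)q(x)^2=\sum_{j=1}^kf_jx^j$$

is monic and nonpositive on $[0,\tau]$. By (S1), the true spectrum satisfies $\sum_if(T_i)=(\Delta+o(1))G$.

Put $\hat f=\sum_jf_j\hat p_j$, and let $\hat\eta$ be Eq. (1) evaluated at $\hat p_1$ and $\hat p_2$. Fix $0<\alpha'<\alpha$. We announce an eigenvalue above $\tau$ when

$$|\hat p_1-G|\le G/2,\qquad\hat\eta\ge\eta/2,\qquad\hat f>\Phi^{-1}(1-\alpha')\sqrt{k\hat\eta^k}.\tag{S7}$$

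Take any sequence $T'\in[0,\tau]^N$. Passing to subsequences, there are three cases.

If $p_1'\notin[G/4,2G]$, the first condition fails with probability tending to 1, because $\mathrm{Var}\,\hat p_1=o(G^2+p_1'^2)$.

Otherwise Lemma 2(b) and $M_1\to\infty$ give $(\hat\eta-\eta')/\eta\to0$ in probability. If $\eta'<\eta/4$, the second condition then fails with probability tending to 1.

In the remaining case $\eta'\asymp\eta$ and $D'\sim M_1\eta'\to\infty$. By Lemma 2, the variable $\big[\hat f-\sum_if(T_i')\big]/\sqrt{k\hat\eta^k}$ is asymptotically standard normal. Since $\sum_if(T_i')\le0$, the third condition has probability at most $\alpha'+o(1)$.

The sequence $T'$ was arbitrary, so (S7) is a certificate for large $G$. For the true spectrum, the first two conditions hold with probability tending to 1, and the same normal limit applies. Letting $\alpha'\uparrow\alpha$, we obtain

$$\liminf\Pi\ge\Phi\big(\Phi^{-1}(\alpha)+\Delta\sqrt{\lambda/k}\big).\tag{S8}$$

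## IV. Response of an arbitrary observable

We now follow the path of Lemma 1. Along it $D(\theta)\sim D(0)$ uniformly: $p_2$ is constant if $k\ge3$, while $D\sim M_1\eta\gg G$ if $k=2$. Hence (S5) and Lemma 2(c) hold uniformly in $\theta$. In this section $T_i$ stands for $T_i(\theta)$.

**Lemma 3.** *There are random variables $S_\theta(U,V)$ with the following two properties. For every bounded measurable $\chi(A,B,X)$, the average $\beta(\theta)=\langle\chi\rangle_{T(\theta)}$ is absolutely continuous, with $\dot\beta=\langle\chi S_\theta\rangle$. Uniformly for almost all $\theta$,*

$$S_\theta=\frac{\dot p_k}{\sqrt{k\eta^k}}\,\xi_\theta+o_2(1).\tag{S9}$$

*Proof.*

**Step 1: reduction to unbiased estimation.** Let $Q_1,Q_2$ be Hermitian matrices near the identity, and let $Z$ be a small $M_2\times M_1$ matrix. Define

$$\mathcal L_\theta=\Big\langle\exp\big[\mathrm{Tr}(1-Q_2)A+\mathrm{Tr}(1-Q_1)B+2\,\mathrm{Re}\,\mathrm{Tr}\,Z^\dagger X\big]\Big\rangle ,$$

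and let $\langle\cdots\rangle_*$ be the normalized average weighted by this exponential. Under it the pairs $(u_i,v_i)$ remain independent. Completing the square shows that $v_i$ is centered Gaussian with covariance

$$\Gamma_i=(Q_1-T_iH)^{-1},\qquad H=Z^\dagger Q_2^{-1}Z.$$

Given $v_i$, the vector $u_i$ is Gaussian with mean $\sqrt{T_i}\,Q_2^{-1}Zv_i$ and covariance $Q_2^{-1}$. Moreover $\mathcal L_\theta=(\det Q_2)^{-N}\prod_i\det\Gamma_i$.

It suffices to construct $S_\theta$ satisfying (S9) and

$$\langle S_\theta\rangle_*=\partial_\theta\ln\mathcal L_\theta=\sum_i\dot T_i\,\mathrm{Tr}\,H\Gamma_i\tag{S10}$$

for all $(Q_1,Q_2,Z)$ near $(1,1,0)$. Indeed, let $\mu_\theta$ be the law of $(A,B,X)$, and let $\mu_\theta'$ be the complex measure $\chi\mapsto\langle\chi S_\theta\rangle$. By (S10), the measures $\mu_\theta-\mu_0$ and $\int_0^\theta\mu_\vartheta'\,d\vartheta$ have the same Laplace transform near the origin, so they coincide. The integrals converge because $\|S_\theta\|_2$ is bounded.

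**Step 2: two variance bounds.** All variances refer to the unweighted measure. For a random matrix $Y$, let

$$\kappa(Y)=\sup\big\{\langle|\mathrm{Tr}\,\Theta Y|^2\rangle:\ \Theta\text{ deterministic},\ \mathrm{Tr}\,\Theta^\dagger\Theta=1\big\}.$$

Then $\sqrt\kappa$ is a seminorm. For independent $Y,Y'$ with inner dimension $d$, and for a $d\times d$ matrix $Y''$,

$$\kappa(YY')\le d\,\kappa(Y)\kappa(Y'),\qquad\|\mathrm{Tr}\,Y''\|_2^2\le d\,\kappa(Y'').\tag{S11}$$

To prove the first inequality, condition on $Y$, and then apply the definition of $\kappa(Y)$ to each entry of $\Theta Y$. The second is the case $\Theta\propto1$. With $E_i=v_iv_i^\dagger-1$, we have $\kappa(E_i)=\kappa(u_iv_i^\dagger)=1$.

Next, let the scalar $y(i_1,\dots,i_r)$ be indexed by distinct eigenchannels. Suppose that it has zero mean over each one of them, and does not depend on the other eigenchannels in the range of summation. Terms with different index sets are then orthogonal, so

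$$\Big\|\sum c\,y\Big\|_2^2\le r!\,\max\|y\|_2^2\,\sum|c|^2.\tag{S12}$$

**Step 3: unbiased estimators of $H$.** Suppose that, given $x_1,\dots,x_m\in\mathbb C^{M_1}$, the vectors $y_1,\dots,y_m\in\mathbb C^d$ are independent Gaussians with means $\Xi x_j$ and covariance $\Lambda^{-1}$. Assume $M_1+d\le m/2$.

If the $x_j$ span $\mathbb C^{M_1}$, the least-squares estimator $\hat\Xi=(\sum y_jx_j^\dagger)(\sum x_jx_j^\dagger)^{-1}$ is unbiased. At $\Xi=0$, $\Lambda=1$, the number $\kappa(\hat\Xi)$ is the operator norm of $\langle(\sum x_jx_j^\dagger)^{-1}\rangle$. It is $O(1/m)$ if the $x_j$ are independent standard Gaussian vectors multiplied by scalars bounded away from zero.

To estimate $\Lambda$, project the rows of $(y_1,\dots,y_m)$ on a subspace of dimension $m-M_1$ orthogonal to the rows of $(x_1,\dots,x_m)$. Their Gram matrix $\Psi$ is complex Wishart. With $\rho=m-M_1-d$, the first two inverse Wishart moments [15] state that $\hat\Lambda=\rho\Psi^{-1}$ is unbiased and that, at $\Lambda=1$,

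$$\big\langle|\mathrm{Tr}\,\Theta(\hat\Lambda-1)|^2\big\rangle=\frac{|\mathrm{Tr}\,\Theta|^2+\rho\,\mathrm{Tr}\,\Theta^\dagger\Theta}{\rho^2-1}.$$

Hence $\kappa(\hat\Lambda-1)=O(1/m)$.

Split each of $F_0$ and $F_1$ into a large fixed number of groups of nearly equal size. Every estimator below uses its own groups, so the estimators are independent under both measures. Passing to a subsequence, there are two cases.

*Case I: $M_2=O(G)$.* Regress $u_i$ on $\sqrt{T_i}\,v_i$, so that $\Xi=Q_2^{-1}Z$ and $\Lambda=Q_2$. Groups in $F_1$ give estimators $\hat\Xi,\hat\Xi'$ with $\kappa=O(\ln G/G)$. A group in $F_0$ gives an unbiased estimator $\hat Q$ of $Q_2$ with

$$M_2\,\kappa(\hat Q-1)=O(\sqrt{G/N})=o(1).\tag{S13}$$

Set $\hat H=\hat\Xi^\dagger\hat Q\,\hat\Xi'$. By (S11), $\kappa(\hat H)=O(M_2\ln^2G/G^2)$. In this case $D\asymp G^2/M_2$.

*Case II: $M_2/G\to\infty$.* Pair each $i\in F_1$ with its own $j\in F_0$. Choose $c,s>0$ with $c^2+s^2=1$ and $c^2T_i+s^2T_j=\tau/4$, and put

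$$y=cv_i+sv_j,\qquad x=cs\,(T_i-T_j)(sv_i-cv_j).$$

The square of the scalar $cs(T_i-T_j)$ is $(T_i-\tau/4)(\tau/4-T_j)$, which is bounded away from zero. Completing the square shows that, given $x$, the vector $y$ has covariance $\Lambda^{-1}$ and mean $\Xi x$, where $\Lambda=Q_1-\tau H/4$ and $\Xi=\Lambda^{-1}H$. Set $\hat H=\hat\Lambda\hat\Xi$, using two groups of pairs. By (S5) and (S11), $\kappa(\hat H)=O(\ln G/G)$. In this case $D\asymp G$.

In either case we obtain independent estimators $\hat H_1,\dots,\hat H_k$ with

$$\langle\hat H_l\rangle_*=H,\qquad\kappa(\hat H_l)=O(\ln^2G/D).$$

We record one consequence. Insert $r\ge1$ matrices $E_i$, from distinct eigenchannels not used by these estimators, into $\mathrm{Tr}\,\hat H_1\cdots\hat H_k$. Sum over their indices with coefficients satisfying $\sum|c|^2=O(G^{2-r})$. By (S11) and (S12), and then (S4) and (S5), the squared norm of the sum is

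$$O\big[G^2\eta^{-k}(M_1/G)^r\ln^{2k}G\big]=o(1).\tag{S14}$$

**Step 4: an exact solution of (S10).** The resolvent identity reads

$$\Gamma_i-\Gamma_j=(T_i-T_j)\,\Gamma_jH\Gamma_i=(T_i-T_j)\,\Gamma_iH\Gamma_j.\tag{S15}$$

Apply it $k-1$ times in (S10), with arbitrary indices $j_1,\dots,j_{k-1}$. Every term except the last is $\dot T_i$ times a polynomial in $T_i$ of degree at most $k-2$. These terms vanish on summing over $i$, because $p_1,\dots,p_{k-1}$ are constant. Thus

$$\partial_\theta\ln\mathcal L_\theta=\sum_{i\notin F}\dot T_i\prod_{l<k}(T_i-T_{j_l})\ \mathrm{Tr}\big[H\Gamma_{j_1}\cdots H\Gamma_{j_{k-1}}H\Gamma_i\big].$$

On the right, replace the $k$ factors $H$ by $\hat H_1,\dots,\hat H_k$, and each $\Gamma_j$ by $v_jv_j^\dagger$. Average each $j_l$ over its own unused group in $F_0$, which has more than $G$ elements. By independence, the resulting variable $S^{(1)}$ satisfies (S10).

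Now expand $v_jv_j^\dagger=1+E_j$. Lemma 1 gives $\sum|\dot T_i|=O(G)$ and $\sum\dot T_i^2=O(G)$. A term with $r\ge1$ factors $E$ therefore has $\sum|c|^2=O(G^{2-r})$, and (S14) applies. The term without such factors has coefficient $\sum_i\dot T_iT_i^{k-1}=\dot p_k/k$. Hence

$$S^{(1)}=\frac{\dot p_k}k\,\mathrm{Tr}\,\hat H_1\cdots\hat H_k+o_2(1).\tag{S16}$$

**Step 5: removing the excess variance.** The main term of (S16) uses only frozen eigenchannels, and its variance is too large. We cancel it with a variable of zero weighted mean. For distinct $i,j\notin F$, define

$$K_l(i,j)=\frac{\sqrt{T_iT_j}}{M_2}\,v_iu_i^\dagger\hat Q^{(l)}u_jv_j^\dagger+\frac{T_i-T_j}{2N}(E_i-E_j),\qquad w_{ij}=\frac{T_iT_j}{M_2}+\frac{(T_i-T_j)^2}{2N}.$$

Here $\hat Q^{(1)},\dots,\hat Q^{(k)}$ are further independent estimators of $Q_2$ satisfying (S13). In Case II we omit the first term from both definitions. Since $\langle u_jv_j^\dagger\rangle_*=\sqrt{T_j}\,Q_2^{-1}Z\Gamma_j$, Eq. (S15) gives

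$$\langle K_l(i,j)\rangle_*=w_{ij}\,\Gamma_iH\Gamma_j.$$

Summing over distinct $i_1,j_1,\dots,i_k,j_k\notin F$, put $\Omega=\sum\prod_lw_{i_lj_l}$ and

$$S^{(2)}=\sum\mathrm{Tr}\prod_{l=1}^kK_l(i_l,j_l),\qquad S^{(3)}=\sum\mathrm{Tr}\prod_{l=1}^kw_{i_lj_l}\,v_{i_l}v_{i_l}^\dagger\hat H_l\,v_{j_l}v_{j_l}^\dagger .$$

These two variables have the same weighted mean. Therefore

$$S_\theta=S^{(1)}+\frac{\dot p_k}{k\,\Omega}\big(S^{(2)}-S^{(3)}\big)$$

still satisfies (S10).

Since $F$ has negligible weight and $G^2/N=o(D)$, we have $\sum_{ij}w_{ij}\sim D$. Also $w_{ij}=O(D/G^2)$ and $\sum_jw_{ij}=O(D/G)$. Coinciding indices thus carry a fraction $O(1/G)$ of the product weight, and $\Omega\sim D^k$.

The same bounds show that every marginal of the probability distribution $\prod_lw_{i_lj_l}/\Omega$ on $r$ indices has atoms of size $O(G^{-r})$. The sum of their squares is then $O(G^{-r})$ as well. Since $\dot p_k=O(G)$, Eq. (S14) gives

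$$\frac{\dot p_k}{k\,\Omega}\,S^{(3)}=\frac{\dot p_k}k\,\mathrm{Tr}\,\hat H_1\cdots\hat H_k+o_2(1).$$

This cancels the main term of (S16), leaving $S_\theta=\dot p_kS^{(2)}/(k\Omega)+o_2(1)$. Equation (S9) now follows if we show that

$$S^{(2)}=\mathcal W+o_2\big((M_1D)^{k/2}\big).\tag{S17}$$

**Step 6: proof of (S17).** By symmetry of the summation, the second part of $K_l$ can be replaced by $(T_i-T_j)E_i/N$. Consider a term of $S^{(2)}$ in which $r$ of the $k$ factors are of this second type. Summing over their $r$ indices $j$ produces the coefficient

$$(1+o(1))\prod T_{i_l}+O\Big[\prod(T_{i_l}+G/N)-\prod T_{i_l}\Big],$$

where the products run over those $r$ factors. We have $\sum_iT_i^2\le D$ and $N(G/N)^2=o(D)$. This array therefore has squared Euclidean norm $O(D^r)$, and its difference from $\prod T_{i_l}$ has squared norm $o(D^r)$.

If all $\hat Q^{(l)}$ are set to 1, Eqs. (S11) and (S12) bound the squared norm of the term by

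$$O\big[M_1^kD^r(G^2/M_2)^{k-r}\big]=O\big[(M_1D)^k\big].$$

Each insertion of $\hat Q^{(l)}-1$ multiplies this bound by the factor (S13). Within the error allowed in (S17), we may thus set $\hat Q^{(l)}=1$ and use the coefficient $\prod T_{i_l}$.

For distinct eigenchannels, Wick ordering simply replaces $v_iv_i^\dagger$ by $E_i$. What remains is therefore the part of $\mathcal W$ whose eigenchannel indices are distinct and outside $F$. The omitted coefficients have squared sum $o[(M_1D)^k]$, because $\sum_{i\in F}T_i=o(G)$ and a coincidence of indices costs a factor $O(1/G)$. In Case II the terms containing $X^\dagger X$ are also omitted, and they are negligible because $G^2/M_2=o(D)$. Equation (S6) completes the proof. ∎

## V. Optimality and the remaining regimes

Assume (S4). Let $\chi$ be any certificate, and put $\beta(\theta)=\langle\chi\rangle_{T(\theta)}$, so that $\beta(1)\le\alpha$. For every real $z$,

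$$\pm\chi\,\xi_\theta\le(\pm\xi_\theta-z)_++z\chi.$$

Take $z=-\Phi^{-1}(\beta)$ and use Lemma 2(c). This gives

$$|\langle\chi\,\xi_\theta\rangle|\le\Phi'\big(\Phi^{-1}(\beta)\big)+o(1),$$

uniformly in $\chi$ and $\theta$ while $\beta$ stays in a compact subset of $(0,1)$. In that range, Lemma 3 yields

$$\Big|\frac{d}{d\theta}\Phi^{-1}(\beta)\Big|\le\frac{|\dot p_k|}{\sqrt{k\eta^k}}+o(1).$$

Suppose that $\beta(0)\ge b$, for a fixed $b\in(\alpha,1)$. Integrate over an interval on which $\beta$ passes from $b$ to $\alpha$ without leaving $[\alpha,b]$. By Lemma 1,

$$\Phi^{-1}(b)-\Phi^{-1}(\alpha)\le(\Delta+2\epsilon)\sqrt{\lambda/k}+o(1).$$

Since $\epsilon$ is arbitrary, this matches (S8) and proves Eq. (3) under (S4).

Lemma 3 and the Cauchy–Schwarz inequality also give, uniformly over all measurable $0\le\chi\le1$,

$$|\beta(0)-\beta(1)|\le(\Delta+2\epsilon)\sqrt{\lambda/k}+o(1).\tag{S18}$$

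To remove (S4), it is enough to consider subsequences on which $G^2/\eta^k$ tends to $0$ or to $\infty$. Enlarging the block cannot decrease $\Pi$ or a total variation distance. Adding or removing one row or column changes $\eta$ by a factor $1+o(1)$.

If $G^2/\eta^k\to0$, enlarge the block step by step toward $N\times N$, where $\eta\to0$. On the way, (S4) is met for any prescribed $\lambda>0$. Letting $\lambda\to0$ gives $\limsup\Pi\le\alpha$, and the constant certificate gives $\Pi\ge\alpha$. The endpoint $T'=T(1)$ of Lemma 1 does not depend on the block, so (S18) also proves the assertion on total variation.

If $G^2/\eta^k\to\infty$, shrink the block toward a square of side $\min(M_1,M_2,\lfloor G^{1/4}\rfloor)$, where $G^2/\eta^k\to0$. Again (S4) is met for any prescribed $\lambda$. Letting $\lambda\to\infty$ gives $\Pi\to1$. This completes the proof of the theorem. ∎
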